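# A Short Proof of Exact Optimality for Lower Bounded Correlation Clustering on 3-Positive Edge Dominant Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bounded correlation clustering problem asks for a partition of a signed complete graph into clusters of size at least $L$ with the fewest disagreements. Ji, Dong, Du and Xu gave two algorithms for it and proved ratio 20 on graphs where the positive edges sufficiently outnumber the negative edges at every vertex. We derive all three of their theorems, with ratio 1, from one sum of triangle inequalities. The sum shows that if every vertex has at least three times as many positive as negative edges, then zero is the unique optimal solution of the linear relaxation. On these graphs both algorithms therefore return the unique optimal partition, which is a single cluster. The factor three cannot be lowered.

**Keywords:** Lower bounded · Correlation clustering · Linear programming · Triangle inequality

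## 1 Introduction

Correlation clustering groups objects according to pairwise judgements of similarity, and is a standard model in machine learning and network analysis. In the formulation of Bansal et al. [1], every edge of a complete graph is positive or negative. A partition of the vertices pays one *disagreement* for each positive edge that it cuts and each negative edge that it leaves uncut.

Minimizing disagreements is NP-hard, and a constant ratio was first obtained in [1]. By rounding a linear program with triangle inequalities, Charikar et al. [4] reached ratio 4 and Chawla et al. [5] reached 2.06. Stronger relaxations have since given smaller ratios; see, for example, [7].

Restrictions on cluster sizes have also been considered. Puleo and Milenkovic [11] studied upper bounds, and Ji et al. [8] introduced a lower bound $L$. They call a graph on $n$ vertices *$M$-positive edge dominant* if each vertex has at least $M$ times as many positive as negative edges. Their Algorithm 1 outputs a single cluster, and their Algorithm 2 rounds the linear relaxation. They establish the following guarantees.

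- Algorithm 1 is optimal for $M=2n/L-1$ [8, Theorem 1].
- Algorithm 1 has ratio 20 for $M=4$ [8, Theorem 2].
- Algorithm 2 has ratio 20 for $M=5n/L-1$ [8, Theorem 3].

The two bounds of 20 rest on six lemmas, which choose centers, split into cases by distance thresholds, and charge disagreements to the fractional solution. We know of no simpler earlier proof. Our comparisons refer to the conference paper [8], as we have not been able to consult its journal version [9].

The ingredients of our argument are familiar. Summing the triangle inequality over the intermediate point is a standard device, used for instance by Fernandez de la Vega and Kenyon [6] for metric Max-Cut. Lange et al. [10] certify that a single cluster is optimal by a dual packing of cycles, and our sum is an explicit dual certificate in the same spirit. It is also known, in several forms, that a sufficiently dense and loosely attached vertex set stays together in an optimal clustering [3, Lemma 3.1], [2, Lemma 29]. What we add is the observation that one such sum determines the *fractional* optimum on every graph class treated in [8], which removes the need for any rounding analysis.

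This paper makes three contributions.

1. On 3-positive edge dominant graphs, we show that zero is the unique optimal solution of the relaxation (Theorem 1). This gives Theorems 1 and 2 of [8], both with ratio 1 (Corollary 1).
2. We deduce that Algorithm 2 is optimal on the same graphs, which gives Theorem 3 of [8] with ratio 1 (Theorem 2).
3. For $1<M\le 3$, we show that the worst-case ratio of Algorithm 1 on $M$-positive edge dominant graphs is exactly $2/(M-1)$ (Theorem 3). This is not needed for the first two items.

Section 2 fixes the notation and the relaxation. Sections 3 and 4 treat the two algorithms. Section 5 shows that the threshold is sharp, and Section 6 contains closing remarks.

## 2 Lower Bounded Correlation Clustering Problem

Let $G=(V,E)$ be a complete graph on $n$ vertices, with positive edges $E^+$ and negative edges $E^-$. Write $E_v^+$ and $E_v^-$ for the positive and negative edges at a vertex $v$. Throughout, $L$ is an integer with $1\le L\le n$.

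**Definition 1 (Lower bounded correlation clustering problem).** *A partition of $V$ is feasible if each of its clusters has at least $L$ vertices. The task is to find a feasible partition with the minimum number of disagreements.*

**Definition 2 ($M$-positive edge dominant graph).** *For $M>0$, the graph $G$ is $M$-positive edge dominant if $|E_v^+|\ge M|E_v^-|$ for all $v\in V$. Since $|E_v^+|+|E_v^-|=n-1$, this is equivalent to*

$$|E_v^-|\le \frac{n-1}{M+1}\qquad \forall v\in V. \tag{1}$$

Take variables $x_{uv}=x_{vu}$, and put $x(F):=\sum_{(u,v)\in F}x_{uv}$ for $F\subseteq E$. The linear relaxation used in [8] is

$$
\begin{aligned}
\min\quad & f(x):=x(E^+)+|E^-|-x(E^-)\\
\text{s. t.}\quad & x_{uv}\le x_{uw}+x_{vw}, && \forall u,v,w\in V,\\
& \sum_{v\in V}(1-x_{uv})\ge L, && \forall u\in V,\\
& x_{uu}=0,\quad 0\le x_{uv}\le 1, && \forall u,v\in V.
\end{aligned}\tag{2}
$$

A feasible partition gives a feasible point of (2): set $x_{uv}=1$ if $u$ and $v$ lie in different clusters, and $x_{uv}=0$ otherwise. Then $f(x)$ is its number of disagreements. The partition $\{V\}$ is feasible and is the only one that gives $x=0$. Its cost is $f(0)=|E^-|$.

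## 3 The Single Cluster Algorithm

The first algorithm of [8] is the following.

> **Algorithm 1.** Output the partition $\{V\}$.

All our upper bounds come from the next lemma.

**Lemma 1.** *If $G$ is $M$-positive edge dominant and $x$ is feasible for (2), then*

$$n\,x(E^-)\le \frac{2(n-1)}{M+1}\,x(E).$$

*Proof.* Let $D_u:=\sum_{w\in V}x_{uw}$, so that $\sum_{u\in V}D_u=2x(E)$. Summing $x_{uv}\le x_{uw}+x_{vw}$ over all $w\in V$ gives $n\,x_{uv}\le D_u+D_v$. Summing this over the negative edges and using (1), we get

$$n\,x(E^-)\le\sum_{u\in V}|E_u^-|\,D_u\le\frac{n-1}{M+1}\cdot 2x(E). \qquad\square$$

**Theorem 1.** *If $G$ is 3-positive edge dominant, then $x=0$ is the unique optimal solution of (2). Consequently, $\{V\}$ is the unique optimal partition.*

*Proof.* Let $x$ be feasible. Lemma 1 with $M=3$ gives $2x(E^-)\le(1-1/n)\,x(E)$. Hence

$$f(x)=|E^-|+x(E)-2x(E^-)\ \ge\ f(0)+\frac{x(E)}{n},$$

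which exceeds $f(0)$ unless $x=0$. $\square$

**Corollary 1.** *Algorithm 1 is optimal on 4-positive edge dominant graphs and on $(2n/L-1)$-positive edge dominant graphs.*

*Proof.* If $L>n/2$, then $\{V\}$ is the only feasible partition. Otherwise both $4$ and $2n/L-1$ are at least 3, and Theorem 1 applies. $\square$

## 4 The Rounding Algorithm

We restate the second algorithm of [8]. The original also records a center for each cluster, which does not affect the partition.

> **Algorithm 2.** Compute an optimal solution $x^*$ of (2), set $S:=V$, and repeat the following steps.
>
> 1. For each $v\in S$, let $T_v$ consist of the $L$ vertices of $S$ nearest to $v$ under $x^*$, together with all $t\in S$ such that $x^*_{vt}\le 1/2$.
> 2. Choose $v\in S$ minimizing $a_v:=|T_v|^{-1}\sum_{t\in T_v}x^*_{vt}$.
> 3. If $|S\setminus T_v|\ge L$ and $a_v\le 17/80$, output $T_v$ as a cluster and remove it from $S$. Otherwise output $S$ as a cluster and stop.

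**Theorem 2.** *Algorithm 2 returns the optimal partition on every 3-positive edge dominant graph. In particular, it is optimal on $(5n/L-1)$-positive edge dominant graphs.*

*Proof.* By Theorem 1, $x^*=0$. In the first iteration, therefore, $T_v=V$ for every $v$, and $|S\setminus T_v|=0<L$. The algorithm outputs $\{V\}$, which is optimal by Theorem 1. The second statement follows from $5n/L-1\ge 4$. $\square$

This completes the proof of all three theorems of [8].

## 5 Sharpness of the Threshold

Lemma 1 also determines how Algorithm 1 behaves below the threshold $M=3$.

**Theorem 3.** *Let $1<M\le 3$. Algorithm 1 is a $2/(M-1)$-approximation algorithm on $M$-positive edge dominant graphs. For every fixed $L$, no smaller ratio holds on this class.*

*Proof.* Put $\rho:=(M-1)/2\in(0,1]$, and let $x$ be feasible for (2). Lemma 1 implies $(M+1)\,x(E^-)\le 2x(E)$, that is, $x(E^+)\ge\rho\,x(E^-)$. Since $|E^-|-x(E^-)\ge 0$, we obtain

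$$f(x)\ge\rho\,x(E^-)+\rho\,\bigl(|E^-|-x(E^-)\bigr)=\rho\,|E^-|.$$

Algorithm 1 pays $|E^-|$, so its ratio is at most $1/\rho$.

For the lower bound, take $m\ge L$ and $d:=\lfloor(2m-1)/(M+1)\rfloor<m$. Let $V$ be the disjoint union of two sets $A$ and $B$ of size $m$. Let the negative edges form a $d$-regular bipartite graph between $A$ and $B$, and let all other edges be positive. By (1), this graph is $M$-positive edge dominant.

The partition $\{V\}$ costs $md$, while the feasible partition $\{A,B\}$ costs $m(m-d)$. The ratio is thus at least $d/(m-d)$, which tends to $2/(M-1)$ as $m\to\infty$. $\square$

In particular, the constant 3 in Theorem 1 cannot be lowered. The ratio 20, proved in [8] for Algorithm 1 when $M=4$, already holds when $M=11/10$.

## 6 Discussions

One sum of triangle inequalities shows that both algorithms of [8] are exact on the graphs for which they were analyzed. We close with two remarks.

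- Algorithm 2 was designed so that it could output several clusters, but it never does so on the inputs specified in [8]. These satisfy $|E_v^-|\le L/5$, so $4|E_v^-|<n$ and hence $4|E_v^-|\le n-1$. By (1) they are 3-positive edge dominant, and the output is $\{V\}$.
- Lemma 1 does not use the size constraint in (2), and all our guarantees require positive edge dominance. The question from [8] of a constant ratio on arbitrary signed complete graphs is not addressed here.
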